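\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\Expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Phibar}{\overline{\Phi}}
\newcommand{\vbar}{\overline{v}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\Dcts}{\Delta_{\mathrm{cts}}}
\newcommand{\Dadd}{\Delta_{\mathrm{add}}}
\newcommand{\Dcum}{\Delta_{\mathrm{cum}}}
\DeclareMathOperator{\sign}{sign}

\title{How many summaries does a conservative loss quantile need? Sharp rates for sums of bounded, independent losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barlow and Sherlock accelerate the estimation of flood return levels by compressing many independent, bounded losses to a few summary statistics, from which a Bennett-like inequality gives a conservative quantile of the total at any level. We determine, up to absolute constants, the best worst-case accuracy of any such method. Suppose that the losses have known distributions on $[0,1]$, that $m\ge2$ numbers are retained, and that bounds are required at all exceedance probabilities between $e^{-L}$ and $1/2$, where $L\ge1$. For summaries that depend continuously on the distributions, the least possible excess over the true quantile is of order $1+L/m^3$. If the summaries must also be sums over the individual losses, it is of order $1+L/m^2$. For the first $m$ cumulants it is of order $L/\log m$, provided that $L\ge36(m+1)\log(2m)$; this lower bound also covers every use of the Barlow--Sherlock summaries of the corresponding order. The lower bounds come from pairs of Bernoulli portfolios with identical summaries, and apply to all valid bounds, however derived. The first two rates are attained by explicit constructions.
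\end{abstract}

\section{Introduction}

An insurer who covers flooding must report the annual loss that is exceeded only once in $k$ years on average, for many values of $k$. In a catastrophe model, the loss in a year is, given that year's flood events, a sum of a very large number of independent, bounded claims. Simulating all of these claims is slow.

\cite{BS} replace the simulation by a concentration inequality. They reduce each year's list of claim distributions, once, to a handful of summary statistics. A conservative quantile of the total can then be read off at any level without returning to the list. They also show how further summaries tighten their bound. This article determines how far that approach can be taken, whichever summaries are kept and whichever inequality is applied to them.

\subsection{Bounding quantiles from summaries}
\label{sec.setup}

We measure money in units of the largest insured value. A \emph{portfolio} is a finite list $\pi=(F_1,\dots,F_n)$ of distributions on $[0,1]$. Its total loss is $T=\sum_{i=1}^nZ_i$, where the $Z_i\sim F_i$ are independent, and its quantile at exceedance probability $\alpha$ is
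\[
Q_\pi(\alpha)=\min\{t:\Prob{T>t}\le\alpha\}.
\]
In a \emph{Bernoulli portfolio}, $Z_i$ is $1$ with a flood probability $p_i\in[0,1]$, and is otherwise $0$.

A \emph{summary of size $m$} is a map $\calS$ from portfolios to $\mathbb{R}^m$. It is \emph{continuous} if, for each $n$, it is continuous under weak convergence of $F_1,\dots,F_n$. Some such condition is needed, since the digits of one real number could otherwise encode the whole portfolio. It is \emph{additive} if $\calS(\pi)=\sum_ig(F_i)$ for one continuous function $g$. Additive summaries can be accumulated in a single pass, and can be merged across regions or events.

A \emph{conservative bound} is any function $U$ such that
\[
\Prob{T>U(n,\calS(\pi),\alpha)}\le\alpha
\]
for every portfolio and level. Its \emph{overshoot} is the supremum of $U-Q_\pi(\alpha)$ over portfolios of all lengths and over $e^{-L}\le\alpha\le1/2$. Call two portfolios \emph{indistinguishable} if they have the same length and the same summary. The best $U$ is the supremum of the quantile over all portfolios with the given length and summary, so the least overshoot available from $\calS$ is
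\begin{equation}
\label{eq.Delta}
\Delta(\calS,L)=\sup\left\{Q_\pi(\alpha)-Q_{\pi'}(\alpha):\ \pi,\pi'\text{ indistinguishable},\ e^{-L}\le\alpha\le\tfrac12\right\}.
\end{equation}
We write $\Dcts(m,L)$ and $\Dadd(m,L)$ for the infima of \eqref{eq.Delta} over continuous and over additive summaries of size $m$. We write $\Dcum(m,L)$ for its value when $\calS$ consists of the first $m$ cumulants of $T$. Cumulants are additive, so $\Dcts\le\Dadd\le\Dcum$.

\subsection{Bennett's inequality and its refinements}

Suppose that $Z_i-\Expect{Z_i}$ has variance $\sigma_i^2$ and is at most $c_i$, and let $c_*=\max_ic_i$. The inequality of \cite{Bennett} uses $c_*$ and the first of the summaries
\begin{equation}
\label{eq.BS}
\vbar=\frac1n\sum_i\sigma_i^2,\qquad
K=\frac1n\sum_i\sigma_i^2\frac{c_i}{c_*},\qquad
K_j=\frac1n\sum_i\sigma_i^2\frac{c_i}{c_*}\left(1-\frac{c_i^j}{c_*^j}\right).
\end{equation}
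The others allow for the differing upper bounds.

\begin{theorem}[{\citealp[Lemma 1]{BS}}]
Let $f_k(u)=\sum_{j\ge0}u^j/(j+k)!$. For $\lambda>0$,
\[
\frac1n\log\Expect{e^{\lambda(T-\Expect{T})}}\le
\frac12\lambda^2\vbar+\lambda^2K\left\{f_2(\lambda c_*)-\frac12\right\}-\lambda^4c_*^2K_1f_4(\lambda c_*).
\]
\end{theorem}

The same authors give successive refinements using $K_2,K_3,\dots$, and bound the improvement that is still available from Bennett's method of proof. That bound does not constrain other methods.

Higher moments are used to sharpen Bennett's inequality by \cite{Pinelis} and \cite{Light}, and, for dependent variables, by \cite{BBT}. \cite{Bentkus} avoids the Chernoff bound altogether by comparing with binomial tails. The inequalities of \cite{Jebara} and \cite{LR} use every individual upper bound, and so return to the whole list for each new threshold.

The closest results on compression that we know of concern total variation. If two Bernoulli portfolios have all $p_i\le1/2$ and share the first $m$ power sums of the $p_i$, then the distance between their totals is exponentially small in $m$ \citep{Roos,DP}. Hence $\mathcal{O}(L)$ summaries resolve probabilities of order $e^{-L}$ in that setting. None of these articles determines the number of summaries that a quantile bound needs.

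\subsection{Our contribution}

We find the orders of $\Dcts$ and $\Dadd$ for all $m\ge2$ and $L\ge1$, and that of $\Dcum$ when $L\ge36(m+1)\log(2m)$. For example, to keep the overshoot within seven insured values as $L\to\infty$, the number of summaries required is of order $L^{1/3}$ if they are continuous, and of order $L^{1/2}$ if they are additive. With cumulants, or with the summaries \eqref{eq.BS}, it is at least of order $L/\log L$.

Section \ref{sec.theory} states the main result. Section \ref{sec.examples} constructs the portfolios behind the lower bounds, and Section \ref{sec.method} describes the bounds that attain the first two rates. Section \ref{sec.discussion} discusses the limitations of the results. The remaining proofs are in Appendix \ref{sec.proofs}.

\section{Limits on bounds that use $m$ summaries}
\label{sec.theory}

For a given portfolio, define
\[
\Psi(\lambda)=\log\Expect{e^{\lambda T}},\qquad v=\Psi'',\qquad
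I(\lambda)=\lambda\Psi'(\lambda)-\Psi(\lambda)=\int_0^\lambda uv(u)\md u.
\]
Each of these is a sum over the individual losses. For $x\ge0$, the Chernoff threshold is
\[
q(x)=\inf_{\lambda>0}\frac{x+\Psi(\lambda)}{\lambda}.
\]
We add a subscript when the portfolio needs naming.

Chernoff's method gives $Q(\alpha)\le q(\log(1/\alpha))$. This bound has infinite overshoot even when $\Psi$ is known exactly: for $n$ fair Bernoulli losses and $\alpha=1/2$ it exceeds the quantile by an amount of order $\sqrt n$. The same is therefore true of every bound obtained by inserting an upper bound on $\Psi$. Evaluating $q$ at a different point removes this defect. Let $\Phibar=1-\Phi$ be the standard normal tail.

\begin{lemma}
\label{lem.calibrate}
For every portfolio and every $z\ge0$,
\[
\left|Q(\Phibar(z))-q(z^2/2)\right|\le3.
\]
\end{lemma}

Inequalities of this type, with a better constant, were proved for the binomial distribution by \cite{ZS}; see \cite{Harremoes} for other classical families. Lemma \ref{lem.calibrate} is only a tool here, and we claim neither priority nor optimality for it. It transfers statements about $\Psi$ to the true quantiles, in both directions.

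In our main result, $\asymp$ means that the ratio of the two sides lies between positive absolute constants.

\begin{theorem}
\label{thm.main}
Let $m\ge2$ and $L\ge1$. Then $\Dcts(m,L)\ge1$, and the following hold.
\begin{enumerate}
\item[(i)] $\Dcts(m,L)\asymp1+L/m^3$. Explicitly, with the upper bound applying for $m\ge25$,
\[
\frac{L}{240(m+1)^3}-7\le\Dcts(m,L)\le6+\frac{L}{\lfloor m/25\rfloor^3}.
\]
\item[(ii)] $\Dadd(m,L)\asymp1+L/m^2$. Explicitly, with the upper bound applying for $m\ge19$,
\[
\frac{L}{2400(m+1)^2}-6\le\Dadd(m,L)\le6+\frac{L}{\lfloor m/19\rfloor^2}.
\]
\item[(iii)] If $L\ge36(m+1)\log(2m)$ then $\Dcum(m,L)\asymp L/\log m$, and
\[
\Dcum(m,L)\ge\frac{L}{216\log(2m)}-6.
\]
\end{enumerate}
All of the lower bounds remain true if only Bernoulli portfolios are allowed, and continuity is required only in the flood probabilities.
\end{theorem}

\begin{corollary}
Fix a tolerance $\tau>6$. As $L\to\infty$, the least $m$ for which the overshoot can be kept within $\tau$ is of order $L^{1/3}$ for continuous summaries, of order $L^{1/2}$ for additive summaries, and at least of order $L/\log L$ for cumulants. The implied constants depend only on $\tau$.
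\end{corollary}

The first two assertions follow by rearranging the explicit bounds. For the third, if $36(m+1)\log(2m)\le L$ then (iii) gives an overshoot of at least $L/(216\log L)-6$, which eventually exceeds $\tau$.

\begin{remark}
\label{rem.BS}
For a Bernoulli loss with an insured value of $1$, we have $c_i=1-p_i$ and $\sigma_i^2c_i^j=p_i(1-p_i)^{j+1}$. Its $r$th cumulant is a polynomial in $p_i$ of degree exactly $r$. So two Bernoulli portfolios of equal length which share their first $m$ cumulants also share $\sum_iP(p_i)$ for every polynomial $P$ of degree at most $m$. Appending a loss with $p=0$ to both makes $c_*=1$ and changes neither total. Consequently, for $m\ge4$, the lower bound in (iii) applies to \emph{every} conservative bound computed from
\[
n,\quad c_*,\quad \Expect{T},\quad \vbar,\quad K,\quad K_1,\dots,K_{m-3}.
\]
The same device shows that knowledge of $c_*$ does not affect the lower bound in (ii).
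\end{remark}

\section{Indistinguishable portfolios}
\label{sec.examples}

Throughout this section, $N=m+1$. To separate the quantiles of two portfolios it is enough to separate $\Psi$ at a point where $I$ is not too large.

\begin{lemma}
\label{lem.separate}
Let $\pi$ and $\pi'$ be indistinguishable under $\calS$. If $L\ge6$, $\lambda>0$ and $I_\pi(\lambda)\le L/3$, then
\[
\Delta(\calS,L)\ge\frac{\Psi_\pi(\lambda)-\Psi_{\pi'}(\lambda)}{\lambda}-6.
\]
\end{lemma}

\subsection{Continuous summaries}
\label{sec.ladder}

Fix a positive integer $R$ and $\rho\in\{1,2\}$, and set $R_j=R\rho^j$. For $y\in[-1,1]^N$ we build a Bernoulli portfolio $\pi_y$ from $N$ blocks. Block $j$ contains $R_j$ pairs of losses. Within each pair, the odds of flooding are
\[
e^{-4j+u_j}\quad\text{and}\quad e^{-4j-u_j},\qquad\text{where }u_j\ge0\text{ and }\cosh u_j=2+y_j.
\]
Changing $y_j$ moves the two log-odds in opposite directions, so its effect on $\Psi$ is concentrated near $\lambda=4j$. The other blocks cannot cancel it.

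\begin{proposition}
\label{prop.ladder}
Let $y,y'\in[-1,1]^N$ have $y_j=1$ and $y_j'=-1$, and let $\lambda=4j$. Then
\[
\Psi_{\pi_y}(\lambda)-\Psi_{\pi_{y'}}(\lambda)\ge\tfrac25R_j.
\]
Moreover, $I_{\pi_y}(\lambda)\le8RN^2$ if $\rho=1$, and $I_{\pi_y}(\lambda)\le5\lambda R_j$ if $\rho=2$.
\end{proposition}

The Borsuk--Ulam theorem states that a continuous map from the sphere in $\mathbb{R}^{m+1}$ to $\mathbb{R}^m$ takes the same value at some two antipodal points. Following \cite{DHM}, we apply it to the encoding $y\mapsto\calS(\pi_y)$, restricted to the boundary of the cube. For any continuous $\calS$, this gives a boundary point $y$ such that $\pi_y$ and $\pi_{-y}$ are indistinguishable. Replacing $y$ by $-y$ if necessary, some coordinate $y_j$ equals $1$.

Now take $\rho=1$ and $R=\lfloor L/(24N^2)\rfloor$. We may assume that $R\ge1$, since otherwise the lower bound in Theorem \ref{thm.main}(i) is negative. Then $I_{\pi_y}(4j)\le L/3$, and Lemma \ref{lem.separate} gives
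\begin{equation}
\label{eq.lower.cts}
\Delta(\calS,L)\ge\frac{R}{10N}-6\ge\frac{L}{240N^3}-7.
\end{equation}

\begin{remark}
Inequality \eqref{eq.lower.cts} also holds for any summary stored in $m$ bits, with no regularity at all, because two of the $2^{m+1}$ vertices of the cube must then share a summary.
\end{remark}

\subsection{Additive summaries}

Taking $\rho=2$ improves the ratio of the separation to $I$ by a factor of order $m$. However, we do not choose which block is separated, so the value of $I$ is now uncertain by a factor exponential in $m$, and the separation may occur outside the required range of levels. For an additive summary it can be moved into that range, by repeatedly halving the two portfolios while keeping their summaries exactly equal.

\begin{lemma}
\label{lem.halve}
Let $\calS$ be additive and of size $m$, and let $\pi$ and $\pi'$ be indistinguishable Bernoulli portfolios. Suppose that, for some $\lambda\ge1$, $W>0$ and $\eta>0$,
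\[
I_\pi(\lambda)\le W\qquad\text{and}\qquad\Psi_\pi(\lambda)-\Psi_{\pi'}(\lambda)\ge\eta\lambda W.
\]
Then $\Delta(\calS,L)\ge\eta L/12-6$ for every $L\ge6(m+1)\lambda$.
\end{lemma}

Apply this to the antipodal pair from Section \ref{sec.ladder}, built with $\rho=2$ and $R=1$. By Proposition \ref{prop.ladder} we may take $\lambda=4j\le4N$, $W=5\lambda R_j$ and $\eta=2/(25\lambda^2)\ge1/(200N^2)$. Hence
\begin{equation}
\label{eq.lower.add}
\Delta(\calS,L)\ge\frac{L}{2400N^2}-6
\end{equation}
for $L\ge24N^2$. For smaller $L$ the right-hand side is negative.

\subsection{Cumulants}

Polynomials resolve small flood probabilities poorly. Let $r_j=j/(4m^2)$ for $j=1,\dots,4m^2$. Markov's inequality for polynomials states that $\|P'\|\le2m^2\|P\|$ when $P$ has degree at most $m$, where $\|\cdot\|$ is the maximum modulus on $[0,1]$. Every point of $[0,1]$ is within $1/(4m^2)$ of some $r_j$, so
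\[
|P(0)|\le\|P\|\le2\max_j|P(r_j)|.
\]
By the Hahn--Banach theorem there are weights with $\sum_j|w_j|\le2$ such that $P(0)=\sum_jw_jP(r_j)$ for all such $P$. These conditions define a non-empty rational polyhedron, so we may take the $w_j$ to be rational, with a common denominator $\kappa$.

Let $\pi$ contain $\kappa w_j$ losses with flood probability $r_j$ for each positive $w_j$. Let $\pi'$ contain $\kappa|w_j|$ such losses for each negative $w_j$, together with $\kappa$ losses of probability $0$. The two portfolios have the same length, $n$, and the same first $m$ cumulants. Also $n\le3\kappa/2$, since $\sum_jw_j=1$.

Set $\lambda=6\log(2m)$, so that $r_j\ge e^{-\lambda/3}$ for all $j$. Then
\[
\Psi_\pi(\lambda)\ge\tfrac23n\lambda,\qquad
\Psi_{\pi'}(\lambda)\le(n-\kappa)\lambda\le\tfrac13n\lambda,\qquad
I_\pi(\lambda)\le n\lambda.
\]
Lemma \ref{lem.halve}, with $W=n\lambda$ and $\eta=1/(3\lambda)$, gives
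\begin{equation}
\label{eq.lower.cum}
\Dcum(m,L)\ge\frac{L}{216\log(2m)}-6\qquad\text{for }L\ge36(m+1)\log(2m).
\end{equation}

\section{Conservative bounds that attain the limits}
\label{sec.method}

\subsection{The construction}

Both of our summaries record $\Psi$, and some of its derivatives, at a set of nodes. For small $\lambda$ we exploit the analyticity of $\Psi$, and for large $\lambda$ only its convexity. Fix a positive integer $H$ and divide $(0,H]$ into the cells $(a_k,a_k+1/2]$, where $a_k=(k-1)/2$ and $k=1,\dots,2H$.

The \emph{additive summary} records:
\begin{itemize}
\item $\Psi$, $\Psi'$ and $\Psi''$ at each $a_k$, omitting $\Psi(0)=0$;
\item $\Psi$ at $d_k=\lceil2\log_2(4H/k)\rceil$ distinct fixed nodes in cell $k$;
\item $\Psi$ at the nodes $H^2/j$, for $j=1,\dots,H$, and at $H^3$.
\end{itemize}
Since $(2H)!\ge(2H/e)^{2H}$, we have $\sum_kd_k\le6H+4H\log_2e\le12H$. So at most $19H$ numbers are recorded.

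The \emph{continuous summary} adds $2H$ adaptive nodes $\xi_j>0$, defined by
\begin{equation}
\label{eq.adaptive}
I(\xi_j)+\frac{L\xi_j}{H^3}=\frac{jL}{H},\qquad j=1,\dots,2H.
\end{equation}
It records $\xi_j$, $\Psi(\xi_j)$ and $\Psi'(\xi_j)$, making at most $25H$ numbers in all. The left-hand side of \eqref{eq.adaptive} increases strictly from $0$ to $\infty$, and is jointly continuous in $\xi_j$ and the portfolio. Hence the $\xi_j$ exist, are distinct, and depend continuously on the portfolio. The benefit of adaptive nodes is familiar in the approximation of convex functions \citep{Rote,Novak}.

Either summary is used as follows. On cell $k$, let $P_k$ be the Hermite interpolant of $\Psi$ with a triple node at $a_k$, the $d_k$ fixed nodes, and the $e_k$ adaptive nodes that lie in the cell. For the additive summary, $e_k=0$. If an adaptive node coincides with a fixed one, it is treated as a double node. For $\lambda$ in the cell, set
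\[
\widehat\Psi(\lambda)=P_k(\lambda)+2^{1-d_k-e_k}\,v(a_k)(\lambda-a_k)^3.
\]
Let $\widehat q(x)$ be the infimum of the values $\{x+\widehat\Psi(\lambda)\}/\lambda$ for $0<\lambda\le H$, together with the values $\{x+\Psi(\mu)\}/\mu$ at the nodes $\mu\ge H$. Finally, for $\alpha=\Phibar(z)\le1/2$, set
\[
U(\alpha)=\widehat q(z^2/2)+3.
\]

\begin{proposition}
\label{prop.upper}
For every portfolio and every $\alpha\in[e^{-L},1/2]$,
\[
Q(\alpha)\le U(\alpha)\le Q(\alpha)+\delta,
\]
where $\delta=6+L/H^2$ for the additive summary and $\delta=6+L/H^3$ for the continuous summary.
\end{proposition}

\subsection{From yearly quantiles to return levels}

The procedure of \cite{BS} evaluates bounds on each year's quantile function at independent uniform variables, and takes order statistics across years. Proposition \ref{prop.upper} places $Q(\alpha)$ in a known interval of length $\delta$. Applying it to the losses $1-Z_i$ as well doubles the number of summaries, and brackets the quantile function at almost every $u\in[e^{-L},1-e^{-L}]$.

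With $n_y$ years and $M$ replicates, choose $L=\log(2Mn_y/\beta)$ for some $0<\beta\le1/2$. With probability at least $1-\beta$, all of the uniform variables fall in this range. Order statistics are monotone and commute with shifts, so on that event every simulated return level is also bracketed to within $\delta$, whatever the number of losses.

\section{Discussion}
\label{sec.discussion}

For independent losses in $[0,1]$, Theorem \ref{thm.main} gives three different returns on a budget of $m$ summaries. Once $L$ is large, extending the sequence $K_1,K_2,\dots$ leaves a worst-case overshoot of order at least $L/\log m$, however these numbers are used. Better additive summaries achieve order $1+L/m^2$. Giving up additivity, while keeping continuity, gains one further power of $m$ and no more.

\subsection{The lower bounds}

All of the insured values in our examples are equal. The obstruction is the spread of the flood probabilities, so it would remain even if differing upper bounds were handled perfectly. The probabilities in Section \ref{sec.ladder} are as small as about $e^{-4m}$, and faster rates may hold when the probabilities are bounded away from zero. We have not determined $\Dcum$ outside the range in Theorem \ref{thm.main}(iii).

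The theorem concerns rates, and the constants are far from optimal. At the values of $L$ met in solvency calculations, the explicit lower bounds give only $\Delta\ge1$.

\subsection{The methodology}

The bounds of Section \ref{sec.method} use each loss's moment generating function, whereas \eqref{eq.BS} needs only its variance and upper bound. Our analysis assumes exact arithmetic, and interpolation at nearly coincident nodes would need care. We have not tested the bounds numerically.

Lemma \ref{lem.calibrate} can be used without any new summaries. A threshold obtained from an upper bound on $\Psi$ remains conservative at level $\Phibar(z)\le1/2$ if $\log(1/\alpha)$ is replaced by $z^2/2$ and three times the largest insured value is added.

\appendix

\section{Proofs}
\label{sec.proofs}

We begin with some properties of $\Psi$ and $q$. Write $\mathbb{P}_\lambda$ for the tilted law, which has density $e^{\lambda T-\Psi(\lambda)}$. The losses remain independent under it. Part (i) below is the form of self-concordance used by \cite{Bach}.

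\begin{proposition}
\label{prop.basic}
Let $\lambda$ be real.
\begin{enumerate}
\item[(i)] $|v'(\lambda)|\le v(\lambda)$, and so $v(\lambda+u)\le e^{|u|}v(\lambda)$ for real $u$.
\item[(ii)] $\Psi$ is analytic on a neighbourhood of the strip $|\mathrm{Im}\,w|\le1$, and
\[
|\Psi(\lambda+w)-\Psi(\lambda)-w\Psi'(\lambda)|\le v(\lambda)\qquad\text{for complex }|w|\le1.
\]
In particular, $|\Psi^{(r)}(\lambda)|\le r!\,v(\lambda)$ for $r\ge2$.
\item[(iii)] If $\lambda\ge0$ then $0\le I(\lambda)\le\lambda\Psi'(\lambda)\le n\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
By additivity we may take $n=1$. Under $\mathbb{P}_\lambda$, the variable $X=Z_1-\Psi'(\lambda)$ has mean zero, variance $v(\lambda)\le1/4$, and $|X|\le1$. Part (i) follows because $v'(\lambda)=\mathbb{E}_\lambda[X^3]$. For $|w|\le1$,
\[
\left|\mathbb{E}_\lambda[e^{wX}]-1\right|\le(e-2)v(\lambda)\le0.18.
\]
So the moment generating function has no zero in the strip, and $|\log\mathbb{E}_\lambda[e^{wX}]|\le(e-2)v(\lambda)/0.82\le v(\lambda)$. Cauchy's estimates complete (ii). Part (iii) holds because $v\ge0$, $\Psi(\lambda)\ge0$ and $\Psi'(\lambda)\le1$.
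\end{proof}

For $x\ge0$, let $\lambda_x=\sup\{\lambda\ge0:I(\lambda)\le x\}\in[0,\infty]$. The derivative of $\{x+\Psi(\lambda)\}/\lambda$ is $\{I(\lambda)-x\}/\lambda^2$, and $I$ is non-decreasing on $[0,\infty)$. So the infimum defining $q(x)$ is attained, or approached, at $\lambda_x$. It follows that $q(x)=\Psi'(\lambda_x)$, where $\Psi'(\infty)$ is the essential supremum of $T$. Integrating the derivative gives, for finite $\mu$ with $0<\mu\le\lambda_x$,
\begin{equation}
\label{eq.tangent}
\frac{x+\Psi(\mu)}{\mu}-q(x)\le\{x-I(\mu)\}\left(\frac1\mu-\frac1{\lambda_x}\right).
\end{equation}

\subsection{Proof of Lemma \ref{lem.calibrate}}

\begin{proof}
We may assume that $T$ is not constant. Let $t_-$ and $t_+$ be its essential infimum and supremum. We compare two distribution functions in the variable $\lambda$.

For $t_-<t<t_+$, let $G(\lambda)=\mathbb{P}_\lambda(T>t)$. This tends to $0$ as $\lambda\to-\infty$ and to $1$ as $\lambda\to\infty$. Let $Z_i'$ be an independent copy of $Z_i$, let $T_i=T-Z_i+Z_i'$, and let $\psi_i(\lambda)=\log\Expect{e^{\lambda Z_i}}$. Symmetrising each term of $G'(\lambda)=\sum_i\mathsf{Cov}_\lambda(Z_i,1\{T>t\})$ gives
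\[
G'(\lambda)=\sum_i\Expect{(Z_i-Z_i')\,1\{T_i\le t<T\}\,e^{\lambda(T+Z_i')-\Psi(\lambda)-\psi_i(\lambda)}}.
\]
The integrands are non-negative and $G$ is not constant, so $G'>0$ everywhere. On the event shown, $t<T+Z_i'=T_i+Z_i\le t+1$. Also $0\le\psi_i'\le1$. Differentiating once more therefore yields
\begin{equation}
\label{eq.G}
\left|(\log G')'(\lambda)-\{t-\Psi'(\lambda)\}\right|\le1.
\end{equation}

Next fix a real $\theta$, let $s=\Psi'(\theta)$, and define $\widetilde G(\lambda)=\Phi(r(\lambda))$, where
\[
r(\lambda)=\sign(\lambda-\theta)\sqrt{2\{\Psi(\lambda)-\Psi(\theta)-(\lambda-\theta)s\}}.
\]
Since $\Psi$ is strictly convex, $r$ increases from $-\infty$ to $\infty$. With $u=\lambda-\theta$, set
\[
A(u)=\int_0^1v(\theta+wu)\md w,\qquad B(u)=\int_0^1(1-w)v(\theta+wu)\md w.
\]
Then $r=u\sqrt{2B}$ and $rr'=\Psi'(\lambda)-s=uA$, so $r'=A/\sqrt{2B}$. Proposition \ref{prop.basic}(i) gives $|A'|\le A$ and $|B'|\le B$. As $(\log\widetilde G')'=-rr'+(\log r')'$, we obtain
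\begin{equation}
\label{eq.Gtilde}
\left|(\log\widetilde G')'(\lambda)-\{s-\Psi'(\lambda)\}\right|\le\tfrac32.
\end{equation}

By \eqref{eq.G} and \eqref{eq.Gtilde}, the ratio of densities $G'/\widetilde G'$ is non-decreasing when $t=s+5/2$, and then $G\le\widetilde G$. It is non-increasing when $t=s-5/2$, and then $G\ge\widetilde G$. Evaluate these at $\lambda=0$, and write $\zeta(\theta)=\sign(\theta)\sqrt{2I(\theta)}=-r(0)$. This gives
\begin{equation}
\label{eq.sandwich}
\Prob{T>\Psi'(\theta)+3}\le\Phibar(\zeta(\theta))\le\Prob{T>\Psi'(\theta)-3}.
\end{equation}
If $s+5/2\ge t_+$ or $s-5/2\le t_-$, the corresponding inequality in \eqref{eq.sandwich} is trivial.

Let $x=z^2/2$. If $\lambda_x$ is finite, then $\zeta(\lambda_x)=z$, and the first inequality gives $Q(\Phibar(z))\le q(x)+3$. If $\lambda_x=\infty$, the same bound holds because $q(x)=t_+$. Finally, $\zeta$ is strictly increasing, so $\zeta(\theta)<z$ for every real $\theta<\lambda_x$. The second inequality then gives $Q(\Phibar(z))>\Psi'(\theta)-3$, and we let $\theta\uparrow\lambda_x$.
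\end{proof}

\subsection{Proof of Lemma \ref{lem.separate}}

\begin{proof}
Let $x=I_\pi(\lambda)$. The infimum defining $q_\pi(x)$ is attained at $\lambda$, so
\[
q_\pi(x)-q_{\pi'}(x)\ge\{\Psi_\pi(\lambda)-\Psi_{\pi'}(\lambda)\}/\lambda.
\]
Apply Lemma \ref{lem.calibrate} to both portfolios with $z=\sqrt{2x}$. The level $\Phibar(z)\le1/2$ lies in the required range because
\[
\Phibar(z)\ge\int_0^\infty\frac{e^{-z^2-u^2}}{\sqrt{2\pi}}\md u\ge\frac{e^{-2x}}{3}\ge e^{-2L/3-2}\ge e^{-L}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop.ladder}}

\begin{proof}
Since $(1+e^{a+u})(1+e^{a-u})=2e^a(\cosh a+\cosh u)$, one pair in block $i$ has moment generating function
\[
e^{\lambda}\,\frac{\cosh(\lambda-4i)+2+y_i}{\cosh(4i)+2+y_i}.
\]
Hence
\[
\Psi_{\pi_y}(\lambda)-\Psi_{\pi_{y'}}(\lambda)=\sum_{i=1}^NR_i\{h_i(\lambda-4i)-h_i(4i)\},\qquad
h_i(a)=\log\frac{\cosh a+2+y_i}{\cosh a+2+y_i'}.
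\]
Here $h_j(0)=\log2$, and $|h_i(a)|\le2/(1+\cosh a)\le4e^{-|a|}$ for all $i$. At $\lambda=4j$, the terms other than $R_jh_j(0)$ therefore have total modulus at most
\[
4R_j\sum_{l\ge1}\left(\rho^l+\rho^{-l}+\rho^{l-1}\right)e^{-4l}\le0.27R_j,
\]
for either value of $\rho$. The first claim follows because $\log2-0.27>2/5$.

If $\rho=1$ there are $2RN$ losses, so $I_{\pi_y}(\lambda)\le2RN\lambda\le8RN^2$ by Proposition \ref{prop.basic}(iii). If $\rho=2$, note that $\Psi'_{\pi_y}(\lambda)$ is the sum of the tilted flood probabilities. Bound these by $1$ in the blocks $i\le j$, and by the tilted odds in the others. This gives
\[
\Psi'_{\pi_y}(\lambda)\le2\sum_{i\le j}R_i+6\sum_{i>j}R_ie^{-4(i-j)}\le5R_j,
\]
and Proposition \ref{prop.basic}(iii) again completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem.halve}}

We use the theorem of \cite{HR} in the following form. For any continuous curve $\gamma:[0,n]\to\mathbb{R}^N$ there are points $0=t_0\le t_1\le\dots\le t_{N+1}=n$ and signs $\epsilon_r$ such that
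\begin{equation}
\label{eq.HR}
\sum_{r=1}^{N+1}\epsilon_r\{\gamma(t_r)-\gamma(t_{r-1})\}=0.
\end{equation}
The argument of \cite{Pinkus} applies. For a unit vector $u\in\mathbb{R}^{N+1}$, put $t_r=n(u_1^2+\dots+u_r^2)$ and $\epsilon_r=\sign(u_r)$. The sum in \eqref{eq.HR} is then continuous and odd in $u$, so it has a zero by the Borsuk--Ulam theorem. Halving repeatedly, and keeping the simpler half each time, is a device of \cite{SW}.

\begin{proof}
Let $N=m+1$, let the flood probabilities of $\pi$ and $\pi'$ be $p_i$ and $p_i'$, and let $\Gamma=\Psi_\pi(\lambda)-\Psi_{\pi'}(\lambda)$. We first construct indistinguishable Bernoulli portfolios $\pi_*$ and $\pi_*'$ with
\begin{equation}
\label{eq.halved}
\Psi_{\pi_*}(\lambda)-\Psi_{\pi_*'}(\lambda)=\tfrac12\Gamma,\qquad
I_{\pi_*}(\lambda)\le\tfrac12\{I_\pi(\lambda)+N\lambda\}.
\end{equation}
With $g$ the function defining $\calS$, set
\[
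V(p)=\left(g(\mathsf{Bernoulli}(p)),\ \log(1-p+pe^\lambda)\right)\in\mathbb{R}^N.
\]
For $i-1\le t\le i$, let $p_i(t)=p_i'+(t-i+1)(p_i-p_i')$ and
\[
\gamma(t)=\sum_{l<i}\{V(p_l)-V(p_l')\}+V(p_i(t))-V(p_i').
\]
This is a continuous curve with $\gamma(0)=0$ and $\gamma(n)=(0,\dots,0,\Gamma)$.

Cut $[0,n]$ at the integers and at the points from \eqref{eq.HR}. Each resulting piece $[s,t]\subseteq[i-1,i]$ of positive length inherits a sign, and the increment of $\gamma$ across it is $V(p_i(t))-V(p_i(s))$. For every piece with a positive sign, place a loss of probability $p_i(t)$ in a portfolio $\pi_+$, and one of probability $p_i(s)$ in $\pi_+'$. Form $\pi_-$ and $\pi_-'$ from the negative pieces in the same way.

By \eqref{eq.HR}, the increments of either sign add up to $\gamma(n)/2$. So each new pair has equal lengths, equal summaries and a separation of $\Gamma/2$. Together, $\pi_+$ and $\pi_-$ consist of the losses of $\pi$ and at most $N$ others. Each of the extra losses contributes at most $\lambda$ to $I(\lambda)$, by Proposition \ref{prop.basic}(iii). One of the two pairs therefore satisfies \eqref{eq.halved}.

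Repeating both original portfolios the same number of times preserves the hypotheses, with $W$ multiplied accordingly. So we may assume that $W\ge L$. Apply \eqref{eq.halved} $k$ times, where $L/12<2^{-k}W\le L/6$. The final pair has a separation of at least $\eta\lambda L/12$, and its first member has
\[
I(\lambda)\le2^{-k}W+N\lambda\le L/3.
\]
Since $L\ge6N\lambda\ge6$, Lemma \ref{lem.separate} gives the result.
\end{proof}

\subsection{Proof of Proposition \ref{prop.upper}}

\begin{proof}
Let $x=z^2/2$. Since $e^{-L}\le\Phibar(z)\le e^{-x}$, we have $x\le L$. By Lemma \ref{lem.calibrate}, it suffices to show that $\widehat q(x)-q(x)$ is non-negative and is at most $L/H^2$ or $L/H^3$, respectively.

Let $\lambda$ lie in cell $k$, and write $a=a_k$ and $d=d_k+e_k$. The remainder formula for Hermite interpolation, with Proposition \ref{prop.basic}(i) and (ii), gives
\[
|\Psi(\lambda)-P_k(\lambda)|\le\max_{[a,a+1/2]}\frac{|\Psi^{(d+3)}|}{(d+3)!}\,(\lambda-a)^32^{-d}\le2^{1-d}v(a)(\lambda-a)^3.
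\]
Thus $\widehat\Psi\ge\Psi$, and so $\widehat q\ge q$. Moreover,
\[
I(\lambda)-I(a)\ge\tfrac12e^{-1/2}v(a)(\lambda^2-a^2)\ge\tfrac14v(a)\lambda(\lambda-a).
\]
Using $(\lambda-a)/\lambda\le1/k$ and $2^{-d_k}\le k^2/(16H^2)$, we find that
\begin{equation}
\label{eq.cell}
\frac{\widehat\Psi(\lambda)-\Psi(\lambda)}{\lambda}
\le\frac{16}{2^dk^2}\{I(\lambda)-I(a)\}
\le\frac{I(\lambda)-I(a)}{2^{e_k}H^2}.
\end{equation}
If $\lambda_x=0$ then $x=0$, and letting $\lambda\downarrow0$ in \eqref{eq.cell} gives $\widehat q(0)=q(0)$. Assume from now on that $\lambda_x>0$.

\emph{The additive summary.} If $\lambda_x\le H$, then \eqref{eq.cell} at $\lambda=\lambda_x$ gives $\widehat q(x)-q(x)\le x/H^2$. If $\lambda_x>H$, one of the nodes $\mu=H^2/j$ satisfies $0\le1/\mu-1/\lambda_x\le1/H^2$, and \eqref{eq.tangent} gives the same bound.

\emph{The continuous summary.} If $\lambda_x>H^3$, then \eqref{eq.tangent} with $\mu=H^3$ gives $\widehat q(x)-q(x)\le L/H^3$. Otherwise $I(\lambda_x)=x$, and the left-hand side of \eqref{eq.adaptive} is at most $2L$ at $\lambda_x$. Consequently, for $0\le a\le\lambda_x$, if $(a,\lambda_x]$ contains at most $l$ adaptive nodes then
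\begin{equation}
\label{eq.count}
x-I(a)\le(l+1)L/H.
\end{equation}
If $\lambda_x$ lies in cell $k$, then \eqref{eq.cell} and \eqref{eq.count} give
\[
\widehat q(x)-q(x)\le\frac{e_k+1}{2^{e_k}}\,\frac{L}{H^3}\le\frac{L}{H^3}.
\]
If $H<\lambda_x\le H^3$, let $\mu$ be the largest node, fixed or adaptive, that does not exceed $\lambda_x$. The fixed nodes ensure that $\mu\ge H$ and $1/\mu-1/\lambda_x\le1/H^2$. By \eqref{eq.count} with $l=0$, we have $x-I(\mu)\le L/H$. So \eqref{eq.tangent} again gives $L/H^3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}

\begin{proof}
The explicit lower bounds in (i)--(iii) are \eqref{eq.lower.cts}, \eqref{eq.lower.add} and \eqref{eq.lower.cum}. The explicit upper bounds follow from Proposition \ref{prop.upper}, on padding the summaries with zeros. Two further estimates are needed.

\emph{The overshoot is at least $1$.} Let $N=m+1$. For $y\in[-1,1]^N$, take $n_0$ fair Bernoulli losses and $N$ more with probabilities $(3j-1+y_j)/(3N+1)$, $j=1,\dots,N$. These last probabilities lie in disjoint intervals, so different values of $y$ give different probability generating functions.

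Consider the $N+2$ consecutive integers $k$ starting at $\lceil n_0/2+\sqrt{n_0}/10\rceil$. By the central limit theorem, $\Prob{T>k}\to\Phibar(1/5)\in(1/e,1/2)$ as $n_0\to\infty$, uniformly over these $k$ and over $y$. Fix $n_0$ so that all of these probabilities lie in $(1/e,1/2)$. As in Section \ref{sec.ladder}, there is a $y\ne0$ such that $y$ and $-y$ give indistinguishable portfolios. Let their totals be $T$ and $T'$.

The difference $\Prob{T=k}-\Prob{T'=k}$ is a fixed linear combination of $\binom{n_0}{k-r}$, $r=0,\dots,N$. For $0\le k\le n_0+N$,
\[
\binom{n_0}{k-r}\bigg/\binom{n_0+N}{k}=\frac{n_0!}{(n_0+N)!}\prod_{i=0}^{r-1}(k-i)\prod_{i=0}^{N-r-1}(n_0+N-k-i),
\]
which is a polynomial in $k$ of degree $N$. The two mass functions are not identical, so they agree at no more than $N$ points of this range. Hence the tails cannot agree at all $N+2$ of the chosen integers. After relabelling, one of these integers has $\alpha:=\Prob{T'>k}<\Prob{T>k}$, with $\alpha\in(1/e,1/2)$. At this level the quantile of $T'$ is at most $k$, and that of $T$ is at least $k+1$. So $\Dcts(m,L)\ge1$.

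\emph{An upper bound for cumulants.} Let $\pi$ and $\pi'$ be any portfolios that share their first $m\ge2$ cumulants, and let $v_0$ be their common variance. Parts (i) and (ii) of Proposition \ref{prop.basic} show that, for either portfolio,
\[
|\Psi(w)-w\Psi'(0)|\le3v_0e^{|\mathrm{Re}\,w|}\qquad\text{for }|\mathrm{Im}\,w|\le1.
\]
On this strip, $|\cosh w|\ge\cos(1)\cosh(\mathrm{Re}\,w)\ge e^{|\mathrm{Re}\,w|}/4$. The function
\[
f(w)=\frac{\Psi_\pi(w)-\Psi_{\pi'}(w)}{w^3\cosh w}
\]
is analytic there, and vanishes to order at least $m-2$ at the origin. We have $|f|\le24v_0$ where $|w|\ge1$, and so throughout the strip by the maximum principle. The map $w\mapsto\tanh(\pi w/4)$ takes the open strip conformally onto the unit disc. For $0<\mu\le\frac14\log m$ we have $\tanh\mu\le1-e^{-2\mu}\le1-m^{-1/2}$, so the Schwarz lemma gives
\[
|f(\mu)|\le24v_0(\tanh\mu)^{m-2}\le24v_0e^{-(m-2)/\sqrt m}.
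\]

Given $0<x\le L$, take $\mu=\min(\lambda_x,\frac14\log m)$, with $\lambda_x$ computed for $\pi'$. Then $x\ge I_{\pi'}(\mu)\ge e^{-\mu}v_0\mu^2/2$, so $v_0\mu^2\cosh\mu\le2x\sqrt m$. By \eqref{eq.tangent},
\[
q_\pi(x)-q_{\pi'}(x)\le\frac{4x}{\log m}+|f(\mu)|\mu^2\cosh\mu
\le\frac{4x}{\log m}+48x\sqrt m\,e^{-(m-2)/\sqrt m}.
\]
At $x=0$ both thresholds equal the common mean. By Lemma \ref{lem.calibrate}, there is therefore an absolute constant $C$ such that
\begin{equation}
\label{eq.upper.cum}
\Dcum(m,L)\le6+\frac{CL}{\log m}\qquad\text{for all }m\ge2,\ L\ge1.
\end{equation}

\emph{The orders of magnitude.} Inequality \eqref{eq.upper.cum} gives the upper order in (iii), where $L\ge\log m$. Since $\Dcts\le\Dadd\le\Dcum$, it also gives the upper orders in (i) and (ii) for $m<25$; the explicit bounds cover larger $m$. For the lower orders, $\Delta\ge1$ and $\Delta\ge X-7$ together imply $\Delta\ge(1+X)/9$.

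Every lower bound used only Bernoulli portfolios, and only continuity in their flood probabilities.
\end{proof}

\end{document}
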